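\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{{\bf R}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\DeclareMathOperator{\Piv}{Piv}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}

\begin{document}
\title{Sharp Stability of Arrow's Theorem with Ties\\ under Balanced Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mossel and Tamuz proved that, when ties are allowed, the transitive rules
satisfying Independence of Irrelevant Alternatives (IIA) are exactly the
clerical-dictatorial ones. We strengthen this to a sharp stability theorem.
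Voters are drawn independently from a distribution that gives probability at
least $\alpha$ to every weak order on every triple, and that is balanced: all
pairs are tied equally often. We show that the least rate at which a rule
$\eps$-far from the clerical-dictatorial family can violate transitivity or
IIA is given by the least possible overlap of two events of probability $\eps$,
one about the votes on $\{x,y\}$ and one about the votes on $\{y,z\}$. This
holds up to constant factors in the rate and in $\eps$. Distances and
violations are measured on the worst pair or triple, and the constants depend
only on $\alpha$.

For the uniform distribution on the weak orders of $k\ge3$ alternatives we
compute the optimal exponent in terms of the ordered Bell numbers. For three
alternatives the least rate is $\eps^{10/3+o(1)}$.
\end{abstract}

\section{Introduction}

\subsection{Arrow's Model with Ties}
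By Arrow's theorem~\cite{Arrow}, a method of ranking three or more alternatives
that is transitive, respects unanimity and satisfies Independence of Irrelevant
Alternatives (IIA) has a dictator. Wilson~\cite{Wilson} removed the unanimity
assumption, and Mossel and Tamuz~\cite{MT} completed the picture by describing
what happens to the pairs that a dictator ties. A transitive IIA rule first
sorts the alternatives by a fixed weak order, the \emph{cleric}. A class of two
alternatives may then be ranked in any way. A larger class is either left tied
or handed to a dictator, whose ties are settled by another rule of the same
kind. They call these rules \emph{clerical-dictatorial}.

\subsection{How Rare Can Violations Be?}
This characterization says that any other rule violates transitivity or IIA
somewhere. We ask how often it must do so when the votes are random. Mossel and
Tamuz anticipated that their theorem would be used for quantitative questions
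of this kind.

Ties add a difficulty. Suppose that voters are uniform over the $13$ weak
orders of three alternatives, and that a rule consults $t$ dictators in turn.
What it does after that affects a given pair with probability $(3/13)^t$, but
can cause an intransitivity only when all $t$ dictators tie all three
alternatives, which has probability $13^{-t}$. Faults deep in the hierarchy are
thus much harder to detect than their effect would suggest.

\subsection{Earlier Quantitative Theorems}
For uniformly random strict preferences, Kalai~\cite{Kalai} treated rules on
three alternatives that are unbiased on each pair, and Mossel~\cite{Mossel}
treated all IIA rules. Keller~\cite{Keller} showed that an IIA rule at distance
$\eps$ from the transitive IIA rules is intransitive with probability
$\Omega(\eps^3)$, and that the exponent $3$ is optimal. Mossel, Oleszkiewicz
and Sen~\cite{MOS} extended Mossel's theorem to every distribution of full
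support on strict preferences, without determining the optimal rate.

For preferences with ties, the closest result we know is that of Alekseev and
Filmus~\cite[Theorem 1.10]{AF} on approximate polymorphisms of flexible
predicates. Together with~\cite{MT}, it shows that an almost transitive IIA
rule is close to a clerical-dictatorial one, for a fixed set of alternatives
and a fixed distribution of full support. The dependence between the two errors
is of tower type. Filmus~\cite{Filmus} conjectures that it can be made
polynomial in that general theorem.

\subsection{A Sharp Characterization}
We determine the optimal dependence for weak orders. We assume that voters are
independent and identically distributed, that each weak order on each triple
has probability at least $\alpha$, and that all pairs are tied equally often.
The last condition holds for every distribution that treats the alternatives
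symmetrically.

One way to make violations rare is to rank $z$ above $x$ always, $x$ above $y$
on an event of probability $\eps$, and $y$ above $z$ on another such event. A
cycle occurs exactly when both events do; Keller's extremal example has this
form. Our main theorem says that, up to constants, no rule does better. The
constants depend only on $\alpha$. For instance, if each voter grades the
alternatives independently and uniformly on a three-point scale, they are
absolute, whatever the numbers of voters and alternatives. The theorem of Mossel
and Tamuz is the case of no violations, and our proof does not assume it.

For uniformly random weak orders on $k$ alternatives we find the optimal
exponent explicitly. It is $10/3$ for $k=3$ and $62/19$ for $k=4$, and it tends
to Keller's exponent $3$ as $k\to\infty$. When tie probabilities differ between
pairs we obtain a polynomial bound, but do not determine the optimal rate.

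The proof builds on three earlier ideas: two pivotal voters produce a paradox
(Barber\`a~\cite{Barbera}); reverse hypercontractivity makes two pivotal events
occur together (Mossel~\cite{Mossel}); and a vote can be sampled so that one
comparison remains free (as in Alekseev and Filmus~\cite{AF}). We use so few
free comparisons that only constant factors are lost, and we work with the
\emph{most} pivotal voter, whose influence cannot hinge on another voter's ties.

\section{Definitions}
\begin{itemize}
\item $S$ is a finite set of at least three alternatives, and $V$ is a finite
set of voters. We put $\Omega=\{-,0,+\}$, identified with $\{-1,0,1\}$.
\item A complete relation is encoded by its signs: the sign of $(x,y)$ is $+$,
$0$ or $-$ according as $x$ is above, tied with, or below $y$.
\item A triple in $\Omega^3$ is \emph{consistent} if it is $(0,0,0)$ or contains
both $+$ and $-$. A complete relation is transitive on $\{x,y,z\}$ exactly when
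the signs of $(x,y),(y,z),(z,x)$ are consistent. There are $13$ such triples.
\item A \emph{configuration} $\R$ gives each voter a weak order on $S$, and
$\R_{xy}\in\Omega^V$ lists the voters' signs on $(x,y)$.
\item A \emph{rule} $F$ maps configurations to complete relations, with signs
$F_{xy}=-F_{yx}$. It is a \emph{social welfare function} (SWF) if its outcomes
are transitive. It satisfies \emph{IIA} if each $F_{xy}$ is a function of
$\R_{xy}$.
\end{itemize}

The following is the definition of~\cite{MT}, written in terms of signs.
\begin{definition}
Every rule on at most two alternatives is {\bf clerical-dictatorial}. A rule
$F$ on more alternatives is clerical-dictatorial if it always follows the strict
preferences of some fixed weak order (the cleric), and on each class $A$ of this
order one of the following holds.
\begin{enumerate}
\item $|A|\le2$, and the ranking of $A$ depends only on the votes on $A$.
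\item $F$ is {\bf null} on $A$: it always ties all of $A$.
\item There are a voter $i$, a sign $\sigma=\pm$ and a clerical-dictatorial rule
$G$ on $A$ with voters $V\setminus\{i\}$ such that, for $x,y\in A$, we have
$F_{xy}=\sigma\R_{xy}(i)$ if $\R_{xy}(i)\ne0$, and $F_{xy}=G_{xy}$ otherwise.
We say that $F$ is {\bf dictatorial} on $A$ and {\bf defers} to $G$.
\end{enumerate}
\end{definition}
By induction, these rules are SWFs and satisfy IIA.

From now on the voters' orders are independent with common law $\mu$. For
$A\subseteq S$, let $p_A$ be the probability that a voter ties all of $A$.
\begin{definition}
The law $\mu$ is {\bf $\alpha$-positive}, where $\alpha>0$, if each weak order
on each triple has probability at least $\alpha$. It is {\bf balanced} if
$p_{\{x,y\}}$ is the same for all pairs, and {\bf neutral} if it is invariant
under permutations of $S$.
\end{definition}

\begin{definition}
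Let $D(F,G)=\max_{x\ne y}\P(F_{xy}\ne G_{xy})$. Let $D(F)$ be the distance from
$F$ to the nearest clerical-dictatorial rule, and $\iota(F)$ its distance to the
nearest IIA rule. Let $\tau(F)$ be the largest probability, over triples, that
$F$ is intransitive on that triple. The {\bf defect} of $F$ is
$\delta(F)=\tau(F)+3\iota(F)$.
\end{definition}
A union bound gives $\delta(F)\le6D(F)$. Our concern is the opposite direction,
which is governed by the following function.

\begin{definition}
For distinct $x,y,z$ and $0<\eps\le1$, let
\[
\psi_{xyz}(\eps)=\inf\E\big[u(\R_{xy})\,v(\R_{yz})\big],
\]
the infimum being over all finite $V$ and all $u,v:\Omega^V\to[0,1]$ with
$\E u(\R_{xy})\ge\eps$ and $\E v(\R_{yz})\ge\eps$. For a set $B$ of three
alternatives, $\psi_B$ is the minimum over the orderings of $B$. The
{\bf overlap function} of $\mu$ is $\psi=\min_B\psi_B$, and its {\bf exponent}
is
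\[
\kappa=\lim_{\eps\to0}\frac{\log\psi(\eps)}{\log\eps}.
\]
\end{definition}
Lemma~\ref{lem:psi} shows that this limit exists and is finite for
$\alpha$-positive $\mu$.

\section{Our Theorem}
The exact characterization reads as follows.
\begin{theorem}[Mossel and Tamuz]\label{thm:MT}
The SWFs that satisfy IIA are precisely the clerical-dictatorial rules.
\end{theorem}

Our stable version is:
\begin{theorem}\label{thm:main}
For every $\alpha>0$ there is $K=K(\alpha)$ such that the following holds for
every $S$, every $\alpha$-positive balanced $\mu$, and every $0<\eps\le\alpha$.
\begin{enumerate}
\item For any number of voters, every rule with $D(F)\ge\eps$ has
$\delta(F)\ge\psi(\eps/K)/K$.
\item For some number of voters there is a rule with $D(F)\ge\eps$ and
$\delta(F)\le6\psi(\eps)$. It can be chosen to satisfy IIA, or alternatively to
be an SWF.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:power}
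If $\mu$ is $\alpha$-positive and balanced, then every rule satisfies
\[
D(F)\le K'(\alpha)\,\delta(F)^{1/\kappa}.
\]
For each such $\mu$, no exponent larger than $1/\kappa$ is valid with a constant
independent of the number of voters.
\end{corollary}

Taking $\mu$ uniform and $\delta(F)=0$ recovers Theorem~\ref{thm:MT}. For this
distribution we also compute $\kappa$. Let $w_k$ be the number of weak orders on
$k$ alternatives, so that $w_1,w_2,w_3,w_4=1,3,13,75$.

\begin{theorem}\label{thm:uniform}
If $\mu$ is uniform on the weak orders of $k\ge3$ alternatives, then
\[
\kappa=\frac{6(w_k-w_{k-1})}{2w_k-3w_{k-1}+w_{k-2}}.
\]
\end{theorem}
Here $\alpha$, and hence the constants above, depend on $k$. We prove
Theorem~\ref{thm:main} and its corollary in this section, and
Theorem~\ref{thm:uniform} in Section~\ref{sec:exponent}. Throughout, $\mu$ is
$\alpha$-positive; balance is assumed only where stated.

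\subsection{Estimates on Product Spaces}
Fix $B=\{x,y,z\}$ and write $(a,b,c)=(\R_{xy},\R_{yz},\R_{zx})$. Any two signs
extend to a consistent triple. So any two of $a_i,b_i,c_i$ take each of their
nine joint values with probability at least $\alpha$.

\begin{lemma}\label{lem:psi}
The functions $\psi_B$ are nondecreasing, and $\psi_B(\eps)\le\eps^2$. The limit
$\kappa$ exists, $2\le\kappa\le2+4/\alpha^3$, and $\psi(\eps)\ge\eps^\kappa$ for
all $\eps$. If $\mu$ is balanced with tie probability $p$, then
\begin{equation}\label{eq:ties}
\psi_B(p^t\eps)\le p_B^t\,\psi_B(\eps)\qquad(t=0,1,2,\dots).
\end{equation}
\end{lemma}
\begin{proof}
Monotonicity is clear, and constant functions give the upper bound. Consider the
one-voter reverse hypercontractive inequality (compare~\cite{MOS})
\begin{equation}\label{eq:rhc}
\E\big[u(a_1)^\lambda v(b_1)^\lambda\big]\ge
\big(\E u(a_1)\big)^\lambda\big(\E v(b_1)\big)^\lambda
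\quad\text{for all }u,v:\Omega\to[0,\infty).
\end{equation}
If it holds for some $\lambda\ge1$, then it extends to any number of voters by
conditioning on one voter at a time. This gives
$\psi_{xyz}(\eps)\ge\eps^{2\lambda}$.

We check it for $\lambda=1+2/\alpha^3$. Normalize both means to $1$, and put
$X=u(a_1)v(b_1)$ and $s=\max(\|u-1\|_\infty,\|v-1\|_\infty)$. Then
$\E X\ge1-s^2$. Also $X=\max u\max v\ge1+\alpha s$ with probability at least
$\alpha$. Hence
\[
\E X^\lambda\ge1+\lambda\E(X-1)+\tbinom\lambda2\E(X-1)_+^2
\ge1-\lambda s^2+\tbinom\lambda2\alpha^3s^2=1.
\]

Multiplying functions of disjoint sets of voters shows that
$\psi_{xyz}(\eps\eps')\le\psi_{xyz}(\eps)\psi_{xyz}(\eps')$. By Fekete's lemma
and monotonicity, $\log\psi_{xyz}(\eps)/\log\eps$ converges to its supremum as
$\eps\to0$. Maximizing over ordered triples gives the claims about $\kappa$.

For~\eqref{eq:ties}, add $t$ voters. Multiply $u$ by the indicator that they all
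tie $x,y$, and $v$ by the indicator that they all tie $y,z$. Each mean is
multiplied by $p^t$, and $\E[uv]$ by $p_B^t$.
\end{proof}

A \emph{random set of rate $t$} contains each voter independently with
probability $t$. For a function $\zeta$ of $a$, let
$\zeta=\sum_{Y\subseteq V}\zeta_Y$ be its orthogonal (Efron--Stein)
decomposition, and put
\[
\Lambda_t(\zeta)=\sum_Yt^{|Y|}\|\zeta_Y\|_2^2
=\E\big[\E[\zeta\mid Q,a_Q]^2\big],
\]
where $Q$ is an independent random set of rate $t$. We use the General
Hypercontractivity Theorem~\cite[Chapter 10]{OD}: on a product of finite spaces
with all atoms at least $\alpha$, we have
$\Lambda_t(\zeta)\le\|\zeta\|_{r/(r-1)}^2$ whenever $r>2$ and
$0\le t\le\alpha^{1-2/r}/(r-1)$. Set $L=2\log(3/\alpha)$.

\begin{lemma}\label{lem:hyper}
If $\zeta$ takes values in $[0,1]$ and has mean $m$, then
\[
\Lambda_t(\zeta)\le m^{2-2t/\alpha}\quad(0<t<\alpha),\qquad
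\Lambda_{1-s}(\zeta)\le m^{1+s/L}\quad(0\le s\le1).
\]
Two events of probability at most $m$, determined by two different ones of
$a,b,c$, occur together with probability at most $m^{1+\alpha/L}$.
\end{lemma}
\begin{proof}
Taking $r=1+\alpha/t$ gives $\Lambda_t\le m^{2/(1+t/\alpha)}$. This implies the
first bound, and also $\Lambda_{\alpha/3}\le m^{3/2}$. Since $\Lambda_1\le m$,
H\"older's inequality gives
\[
\Lambda_{1-s}\le\Lambda_{e^{-s}}\le
\Lambda_1^{1-2s/L}\Lambda_{\alpha/3}^{2s/L}\le m^{1+s/L}.
\]
The law of $(a_i,b_i)$ dominates $\alpha$ times the product of its marginals. We
may therefore sample $a_i,b_i$ independently on a random set of rate $\alpha$,
and from another coupling of the same marginals elsewhere. Averaging over the
independent coordinates and applying Cauchy--Schwarz gives
$\E[u(a)v(b)]\le(\Lambda_{1-\alpha}(u)\Lambda_{1-\alpha}(v))^{1/2}$, which proves
the last claim.
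\end{proof}

\subsection{Three Alternatives}
An IIA rule on $B$ consists of three functions $f,g,h:\Omega^V\to\Omega$. A
\emph{paradox} occurs when $(f(a),g(b),h(c))$ is inconsistent; let $\Delta$ be
its probability. Everything in this subsection is symmetric under permutations
of the three functions together with their arguments.

Put $d(f)=1-\max_s\P(f(a)=s)$. Let $\Piv_i(f)$ be the probability, over the
other coordinates, that $f$ is a non-constant function of $a_i$. We say that $f$
\emph{follows $(i,\sigma)$ with error $\eta$} if
$\P(f(a)\ne\sigma t\mid a_i=t)\le\eta$ for $t=\pm$. Fix the constants
\[
\theta=\frac{\alpha^2}{16000L},\qquad\beta=\frac{\alpha\theta}2,\qquad
\eps_0=\min(\beta,4^{-L/\alpha}).
\]

\begin{proposition}\label{prop:three}
Let $0<\eps\le\eps_0$ and $\Delta<\beta\psi_B(\beta\eps)$. If two of
$d(f),d(g),d(h)$ are at least $4\eps$, then there are a voter $i$ and a sign
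$\sigma$ such that $f$, $g$ and $h$ all follow $(i,\sigma)$ with error
$2\Delta/\alpha$.
\end{proposition}

We begin with the facts we need about rules that have no paradox at all.

\begin{lemma}\label{lem:exact}
\begin{enumerate}
\item[(a)] If $(s,t,v)$ and $(s',t,v)$ are consistent and $s\ne s'$, then
$t=-v\ne0$. Hence, if also $t\ne t'$, some triple in
$\{s,s'\}\times\{t,t'\}\times\{v\}$ is inconsistent.
\item[(b)] Suppose there is one voter and no paradox. If $f$ and $g$ are
non-constant, then for some sign $\sigma$ we have $f(t)=g(t)=h(t)=\sigma t$ for
$t=\pm$.
\item[(c)] Suppose there are two voters and no paradox. If $f(s,\cdot)$ is
non-constant for some $s\ne0$, and $g$ depends on its first argument, then
$g(\cdot,+)$ and $g(\cdot,-)$ are distinct constants.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Unless $\{t,v\}=\{+,-\}$, exactly one sign completes $t,v$ to a consistent
triple.

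(b) Apply (a) to the votes $(\cdot,t,-t)$ and $(t,\cdot,-t)$. This gives
$f(t)=g(t)=-h(-t)\ne0$ for $t=\pm$, so it remains to exclude $f(+)=f(-)=s$. In
that case the vote $(+,-,0)$ forces $h(0)=-s$. The vote $(0,0,0)$ then forces
$f(0)=s$ or $g(0)=s$, making $f$ or $g$ constant.

(c) For each $r\in\Omega$ the first voter may vote $(s,r,-s)$. So the one-voter
rule $(f(s,\cdot),g(r,\cdot),h(-s,\cdot))$ has no paradox. By (a),
$g(r,t)=-h(-s,-t)$ for $t=\pm$, independently of $r$. Thus $g(\cdot,0)$ is
non-constant, and so $g(r,\cdot)$ is non-constant for some $r$. By (b),
$g(r,+)\ne g(r,-)$.
\end{proof}

Fix $0<\eps\le\eps_0$ and put $q=\alpha/(200\log(1/\eps))$. Call a function
\emph{diffuse} if all its pivotal probabilities are less than $\theta\eps$.

\begin{lemma}\label{lem:diffuse}
Let $f$ be diffuse with $d(f)\ge\eps$. Let $T$ be a random set of rate
$\alpha q$, independent of $a$, and obtain $a'$ from $a$ by resampling the
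coordinates in $T$. Then $\Phi(T):=\P(f(a)\ne f(a')\mid T)$ is at least
$20\theta\eps$ with probability at least $0.9$.
\end{lemma}
\begin{proof}
Let $\zeta$ indicate that $f$ differs from a fixed most likely value. Its mean
$m=d(f)$ lies in $[\eps,2/3]$, so $m\log(1/m)\ge\eps\log(1/\eps)$. By
Lemma~\ref{lem:hyper}, and since $1-e^{-s}\ge s/2$ on $[0,1]$,
\[
\E\Phi\ge m-\Lambda_{1-\alpha q}(\zeta)\ge m(1-m^{\alpha q/L})
\ge\frac{\alpha q}{2L}\,m\log\frac1m\ge40\,\theta\eps.
\]
We also have
$\Phi(T)=\sum_{Y\cap T\ne\emptyset}\sum_{s\in\Omega}\|({\bf1}_{f=s})_Y\|_2^2$.
Therefore each difference $\Phi(T)-\Phi(T\setminus\{i\})$ lies between $0$ and
$\Phi(\{i\})\le\Piv_i(f)<\theta\eps$, and these differences sum to at most
$\Phi(T)$. By the Efron--Stein inequality,
\[
\Var\Phi\le\sum_i\E\big(\Phi(T)-\Phi(T\setminus\{i\})\big)^2
\le\theta\eps\,\E\Phi.
\]
Chebyshev's inequality gives $\P(\Phi<\E\Phi/2)\le4\theta\eps/\E\Phi\le0.1$.
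\end{proof}

Next we resample $a$ and $b$ simultaneously. Set aside a set $J$ of at most two
voters, and generate the votes of $V\setminus J$ as follows. Choose a random set
$Q$ of rate $q$. Voters outside $Q$ vote as usual. Independently, each voter in
$Q$
\begin{itemize}
\item with probability $\alpha$ joins a set $T$ and votes $(a_i,+,-)$, with
$a_i$ drawn from its marginal law;
\item with probability $\alpha$ joins a set $T'$ and votes $(-,b_i,+)$, with
$b_i$ drawn from its marginal law;
\item otherwise votes according to the residual law that makes the vote of a
member of $Q$ have the usual distribution.
\end{itemize}
The residual law exists because the first two options use disjoint sets of
consistent triples and put mass at most $\alpha$ on each triple. Obtain $a'$ by
resampling $a$ on $T$, and $b'$ by resampling $b$ on $T'$. Each of $(a,b,c)$,
$(a',b,c)$, $(a,b',c)$, $(a',b',c)$ has the usual law. The coordinate $a_i$ has
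the same law given $i\notin Q$, given $i\in Q$, and given $i\in T$. Hence $a$ is
independent of $(Q,T)$, and likewise $b$ is independent of $(Q,T')$.

An event $\cA$ determined by $(a,a')$ is \emph{substantial} if
$\P(\cA\mid T)\ge\alpha\theta\eps$ with probability at least $0.9$. The same
definition, with $T'$, applies to an event $\cB$ determined by $(b,b')$. In
particular, an event of probability at least $\alpha\theta\eps$ determined by
$a$ alone, or by $b$ alone, is substantial. We say that $\cA$ and $\cB$
\emph{clash} if, whenever both occur, one of the four profiles above can be
completed to a paradox by some votes of $J$.

\begin{lemma}\label{lem:clash}
If two substantial events $\cA$ and $\cB$ clash, then
$\Delta\ge\beta\psi_B(\beta\eps)$.
\end{lemma}
\begin{proof}
Let $\zeta$ be the conditional probability of $\cA$ given $T$ and the
coordinates of $a$ outside $T$. Let $Z=\E[\zeta\mid Q,T,a_{Q\setminus T}]$.
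Define $\zeta'$ and $Z'$ in the same way from $\cB$, $T'$ and $b$.

Fix $T$ with $m=\P(\cA\mid T)\ge\alpha\theta\eps$; note that $m\ge\eps^2$. Among
the remaining voters, $Q\setminus T$ is a random set of rate at most $q$,
independent of $a$. So $Z$ has mean $m$ and, by Lemma~\ref{lem:hyper}, second
moment at most $m^{2-2q/\alpha}\le e^{0.02}m^2$. By Chebyshev's inequality,
$Z\ge m/2$ with conditional probability at least $0.9$. Thus
$\P(Z\ge\beta\eps)\ge0.8$. The same holds for $Z'$, so
$\min(Z,Z')\ge\beta\eps$ with probability at least $0.6$.

Now condition on $Q,T,T'$ and on all entries of the votes in $Q$ other than
$a_T$ and $b_{T'}$. The voters outside $Q$ still have their usual law, and
$\zeta$ and $\zeta'$ are functions of their $a$- and $b$-coordinates
respectively, with means $Z$ and $Z'$. Given these votes as well, $\cA$ and
$\cB$ are independent, with probabilities $\zeta$ and $\zeta'$. By the
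definition of $\psi_B$,
\[
\P(\cA\cap\cB)=\E[\zeta\zeta']\ge0.6\,\psi_B(\beta\eps).
\]
Any given votes of $J$ have probability at least $\alpha^2$, so a clash implies
$\P(\cA\cap\cB)\le4\Delta/\alpha^2$. Finally, $0.15\,\alpha^2\ge\beta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:three}]
By Lemma~\ref{lem:clash}, substantial events never clash. Suppose that
$d(f),d(g)\ge4\eps$. If $f$ and $g$ were both diffuse, then with $J=\emptyset$
the events $\{f(a)\ne f(a')\}$ and $\{g(b)\ne g(b')\}$ would be substantial by
Lemma~\ref{lem:diffuse}, and would clash by Lemma~\ref{lem:exact}(a). So we may
assume that $g$ is not diffuse. Choose $i$ maximizing $\Piv_i(g)$. Write
$f_s,g_s,h_s$ for the functions with the $i$th argument fixed to $s$. Let
$\cB_i$ be the event that $g$ is non-constant in $b_i$; it is substantial for
$J=\{i\}$.

\medskip\noindent\emph{Step 1: $d(f_s)<\eps$ and $d(h_s)<\eps$ for $s=\pm$.}
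This step uses only that $g$ is not diffuse and that $i$ is its most pivotal
voter, so it suffices to treat $f_s$. Suppose $d(f_s)\ge\eps$.

If $f_s$ is diffuse, take $J=\{i\}$. The event $\{f_s(a)\ne f_s(a')\}$ is
substantial. It clashes with $\cB_i$: let voter $i$ vote $(s,\cdot,-s)$ and
apply Lemma~\ref{lem:exact}(a).

Otherwise $\Piv_j(f_s)\ge\theta\eps$ for some $j\ne i$. Take $J=\{i,j\}$, and
let $\cA$ be the substantial event that $f_s$ is non-constant in $a_j$. The
coordinates outside $J$ turn $g$ into a function of $(b_i,b_j)$. Let $E$ be the
event that this function depends on $b_i$. Let $E'\subseteq E$ be the event
that, in addition, $g(\cdot,+)$ and $g(\cdot,-)$ are distinct constants. On
$E'$, voter $j$ is pivotal whatever $b_i$ is, so
$\P(E')\le\Piv_j(g)\le\Piv_i(g)$. Also, on $E'$ voter $i$ is pivotal only if
$b_j=0$. Hence
\[
\Piv_i(g)\le(1-\alpha)\P(E')+\P(E\setminus E')
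\le(1-\alpha)\Piv_i(g)+\P(E\setminus E').
\]
So $\P(E\setminus E')\ge\alpha\theta\eps$, and $E\setminus E'$ is substantial. It
clashes with $\cA$ by Lemma~\ref{lem:exact}(c). Both cases are impossible.

\medskip\noindent\emph{Step 2: the most likely values of $f_+$ and $f_-$ differ.}
Suppose both equal $s$. Since $d(f)\ge4\eps$, Step~1 gives
$\P(f_0\ne s)\ge4\eps$. So the event $\{f_+=f_-\ne f_0\}$ has probability at
least $2\eps$, and is substantial for $J=\{i\}$. It clashes with $\cB_i$ by
Lemma~\ref{lem:exact}(b), a contradiction.

\medskip\noindent\emph{Step 3: voter $i$ is followed with error $\eps$.}
By the first two steps, $\Piv_i(f)\ge1-2\eps$. For $j\ne i$ we have
$\Piv_j(f_\pm)\le d(f_\pm)/\alpha$. As ten consistent triples have $a_i\ne0$,
\[
\Piv_j(f)\le\P(a_i=0)+\eps/\alpha\le1-10\alpha+\eps/\alpha<1-2\eps.
\]
Thus $f$ is not diffuse and $i$ is its most pivotal voter. We may therefore
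exchange $f$ and $g$ in Steps 1 and 2. This shows that $d(g_\pm)<\eps$, and that
the most likely values of $g_+$ and $g_-$ differ.

Since $6\eps+\Delta/\alpha<1$, there is a profile of $V\setminus\{i\}$ at which
all six functions $f_\pm,g_\pm,h_\pm$ take their most likely values and no vote
of $i$ gives a paradox. By Lemma~\ref{lem:exact}(b), there is a sign $\sigma$
such that $f_t,g_t,h_t$ have most likely value $\sigma t$ for $t=\pm$.

\medskip\noindent\emph{Step 4: the error is at most $2\Delta/\alpha$.}
Let $\eta<\eps$ be the largest of the six error probabilities, say that of
$h_t$. If voter $i$ votes $(-t,-t,t)$ and $h_t$ errs, there is a paradox unless
$f_{-t}$ or $g_{-t}$ errs too. By Lemma~\ref{lem:hyper} and the choice of
$\eps_0$,
\[
\eta\le\Delta/\alpha+2\eta^{1+\alpha/L}\le\Delta/\alpha+\eta/2.\qedhere
\]
\end{proof}

\subsection{Small Defect $\implies$ Nearly Clerical-Dictatorial}
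We now build the hierarchy on all of $S$, with a tolerance that grows with the
depth. Let $p=\max_{x\ne y}p_{\{x,y\}}$, so that $p\le1-\alpha$.

\begin{proposition}\label{prop:glue}
Let $0<\eps\le\eps_0$ and $\eta_t=\eps/p^t$. Suppose that
\begin{equation}\label{eq:hyp}
\delta(F)<\beta\,p_B^t\,\psi_B(\beta\eta_t)
\end{equation}
for every triple $B$ and every integer $t\ge0$ with $\eta_t\le\eps_0$. Then
$D(F)\le3\eps/\eps_0$.
\end{proposition}
\begin{proof}
First replace $F$ by a nearest IIA rule, a reduction due to Nisan
(see~\cite{Survey}). This moves $F$ by $\iota(F)\le\eps$, and by a union bound it
does not increase the defect. It now suffices to find a clerical-dictatorial $G$
with $D(F,G)\le2\eps/\eps_0$.

We construct $G$ recursively. A \emph{stage} of depth $t$ consists of a set $A$
of at least three alternatives and a set $W$ of $t$ voters, and produces a rule
on $A$ with voters $V\setminus W$. The first stage is $(S,\emptyset)$. If
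$\eta_t>\eps_0$, the stage produces the null rule.

Otherwise, let $F^W$ be $F$ with all voters in $W$ made indifferent. On a triple
$B\subseteq A$, its paradox probability is
\[
\Delta\le\delta(F)/p_B^t<\beta\psi_B(\beta\eta_t)\le\alpha\eta_t^2/2.
\]
Call a pair in $A$ \emph{live} if $d(F^W_{xy})\ge20\eta_t$. Label live pairs $0$,
and label each other ordered pair by the most likely value of $F^W_{xy}$. By
Proposition~\ref{prop:three} at level $\eta_t$, each triple is of one of three
kinds.
\begin{enumerate}
\item Its three functions follow a common $(i,\sigma)$ with error $\eta_t^2$.
Each then takes both strict values with probability at least
$\alpha/2\ge20\eta_t$, so all three pairs are live.
\item One pair is live, and the other two have $d<4\eta_t$. The live function
takes two values with probability at least $10\eta_t>8\eta_t+\Delta$ each. Both
values are therefore consistent with the other two labels, which must be $+$ and
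$-$ by Lemma~\ref{lem:exact}(a).
\item No pair is live. The outcome agrees with all three labels with probability
at least $1-60\eta_t>\Delta$, so the labels are consistent.
\end{enumerate}
In every case the labels are consistent. They define a weak order on $A$, which
we take as the cleric of this stage.

On a class of size two we use $F^W$. A larger class $A'$ contains no triple of
the second kind, so either none of its pairs is live or all are. In the former
case we use the null rule. In the latter, every triple in $A'$ follows some
$(i,\sigma)$. A function cannot follow two different choices of $(i,\sigma)$ with
error $\eta_t^2$, since they prescribe opposite values with probability at least
$\alpha^2>2\eta_t^2$. So triples sharing a pair have the same $(i,\sigma)$, and
hence so do all triples in $A'$. We make this voter the dictator on $A'$, with
sign $\sigma$, and defer to the rule produced by the stage $(A',W\cup\{i\})$.
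The recursion ends, and its result $G$ is clerical-dictatorial.

Fix $x,y$. The stages containing both form a chain, of depths $0,\dots,m$. The
decision on $x,y$ reaches depth $t$ only if the $t$ earlier dictators tie them,
which has probability at most $p^t$, and in that case $F_{xy}=F^W_{xy}$.
Decisions made at depths $t<m$ therefore contribute at most
\[
\sum_{t<m}p^t\eta_t^2=\eps\sum_{t<m}\eta_t\le\frac{\eps\,\eps_0}{1-p}\le\eps
\]
to $\P(F_{xy}\ne G_{xy})$. If $\eta_m>\eps_0$, depth $m$ contributes at most
$p^m<\eps/\eps_0$. Otherwise $G$ either copies $F^W_{xy}$ at depth $m$ or uses
the label of a pair that is not live, and the contribution is at most
$20p^m\eta_m=20\eps$. The total is at most $2\eps/\eps_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1]
For balanced $\mu$, inequality~\eqref{eq:ties} gives
$p_B^t\psi_B(\beta\eta_t)\ge\psi(\beta\eps)$. So
$\delta(F)<\beta\psi(\beta\eps)$ implies~\eqref{eq:hyp} at every depth, and hence
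$D(F)\le3\eps/\eps_0$. Apply this with $\eps_0\eps/4$ in place of $\eps$, and take
$K=4/(\beta\eps_0)$.
\end{proof}

Balance was used only in this last step. For any $\alpha$-positive $\mu$, choose
$M=M(\alpha)\ge2+4/\alpha^3$ with $(1-\alpha)^M\le\alpha$. Then $p_B\ge p^M$, so
the right side of~\eqref{eq:hyp} is at least $\beta(\beta\eps)^M$. Thus
$D(F)=O_\alpha(\delta(F)^{1/M})$ even without balance.

\subsection{The Bound Is Attained}
\begin{proof}[Proof of Theorem~\ref{thm:main}, part 2]
Choose $x,y,z$ and functions $u,v$ with means at least $\eps$ and
$\E[uv]<\frac32\psi(\eps)$. Add two large disjoint groups of voters. Using the
first group's votes on $x,y$ as a source of randomness, choose an event $E$
determined by $\R_{xy}$ whose conditional probability given the original voters
lies in $[u,u+\psi(\eps)/6]$. Choose $E'$, determined by $\R_{yz}$, in the same way
from $v$ and the second group. Then $\P(E),\P(E')\ge\eps$ and
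$\P(E\cap E')\le2\psi(\eps)\le2\eps^2$.

Let $F_{xy}$ be $+$ on $E$ and $-$ elsewhere, let $F_{yz}$ be $+$ on $E'$ and $-$
elsewhere, and let $F_{zx}=+$. Put the other alternatives below these three, in a
fixed strict order. This rule satisfies IIA and has defect $\P(E\cap E')$.
Changing $F_{zx}$ to $-$ on $E\cap E'$ gives an SWF with defect at most
$3\P(E\cap E')$.

Let $F$ be either rule, and let $G$ be clerical-dictatorial. If the cleric of $G$
does not tie all of $x,y,z$, then one of $G_{xy},G_{yz},G_{zx}$ is identically
$-$, and $D(F,G)\ge\eps$. Otherwise $G$ is null or dictatorial on their class.
Then $\P(G_{zx}\ne+)\ge5\alpha$, and $D(F,G)\ge5\alpha-2\eps^2\ge\eps$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:power}]
If $D(F)>0$, apply part 1 with $\eps=\alpha D(F)$ and use
$\psi(\eps)\ge\eps^\kappa$; this gives the bound with $K'=K^2/\alpha$. Optimality
follows from part 2, since $\psi(\eps)=\eps^{\kappa+o(1)}$.
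\end{proof}

\subsection{Wilson's Model}
Wilson's condition of citizens' sovereignty forbids fixed strict preferences. A
quantitative form of it removes the first cleric.
\begin{corollary}
Let $\mu$ be $\alpha$-positive and balanced, and put
$\eps=K'\delta(F)^{1/\kappa}$. If $\P(F_{xy}\ge0)>\eps$ for all $x\ne y$, then $F$
is within distance $\eps$ of a rule that is either null, or dictatorial on all of
$S$ and defers to a clerical-dictatorial rule.
\end{corollary}
\begin{proof}
The rule $G$ provided by Corollary~\ref{cor:power} has no $G_{xy}$ identically
$-$, so its cleric has a single class.
\end{proof}

\section{The Value of the Exponent}\label{sec:exponent}

\subsection{Neutral Distributions}
For neutral $\mu$, the exponent is determined by an inequality on three points.
Equivalences of this type between reverse hypercontractivity and bounds for sets
are known (see, e.g.,~\cite{YAC}); we include the short argument.

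\begin{lemma}\label{lem:letter}
If $\mu$ is $\alpha$-positive and neutral, then $\kappa/2$ is the least
$\lambda\ge1$ for which~\eqref{eq:rhc} holds.
\end{lemma}
\begin{proof}
We saw that~\eqref{eq:rhc} implies $\kappa\le2\lambda$. Suppose it fails, for
functions $u,v$ of mean $1$, with left side $r<1$. For $N$ voters,
$\prod_iu(a_i)$ takes at most $(N+1)^2$ values. So it has a level set $U$, with
value $s$, such that $s\P(a\in U)\ge(N+1)^{-2}$. Choose $U'$ in the same way for
$v$, and put $\eps=\P(a\in U)\P(b\in U')$. For large $N$, Markov's inequality
gives
\[
\P(a\in U,\,b\in U')\le r^N(N+1)^{4\lambda}\eps^\lambda<\eps^\lambda.
\]
By neutrality, $(a,b)$ has the law of $(-b,-a)$. The sets $U\times(-U')$ and
$U'\times(-U)$, on $2N$ voters, then show that
$\eps^\kappa\le\psi(\eps)<\eps^{2\lambda}$. Hence $\kappa>2\lambda$.
\end{proof}

\subsection{The Uniform Distribution}
Theorem~\ref{thm:uniform} rests on a sharp modified logarithmic Sobolev
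inequality. For a Markov chain with reversible law $\pi$ and jump rates $r(s,t)$,
write $\Ent u=\E_\pi[u\log u]-\E_\pi u\log\E_\pi u$ and
\[
\mathcal E(u)=\sum_{\{s,t\}}\pi(s)r(s,t)\,(u(s)-u(t))(\log u(s)-\log u(t)).
\]

\begin{lemma}\label{lem:mlsi}
Let $0<2p\le\gamma\le1$, $\pi(0)=p$ and $\pi(\pm)=(1-p)/2$. Consider the chain on
$\Omega$, reversible for $\pi$, with $r(\pm,0)=\gamma$ and
$r(\pm,\mp)=(1-\gamma)/2$. Then $\Ent u\le\frac12\mathcal E(u)$ for all $u>0$.
\end{lemma}
\begin{proof}
By scaling, assume $u(\pm)=1\pm x$ and $u(0)=A=1-z$. Put $m=1-pz$,
$\ell(z)=-\log(1-z)$ and $H(z)=(pA\log A-m\log m)/\pi(+)$. Then
\begin{align*}
\mathcal E(u)/\pi(+)&=\gamma z\big(2\ell(z)-\ell(x^2)\big)
+x\log\tfrac{1+x}{1-x},\\
\Ent u/\pi(+)&=H(z)+(1+x)\log(1+x)+(1-x)\log(1-x).
\end{align*}
Expanding in $X=x^2$, the claim becomes
\begin{equation}\label{eq:goal}
H(z)+\frac\gamma2z\ell(X)\le\gamma z\ell(z)
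+\sum_{j\ge1}\frac{j\,X^{j+1}}{(j+1)(2j+1)}.
\end{equation}
Both $H(z)$ and $z\ell(z)$ vanish at $0$ together with their first derivatives.
Their second derivatives are $2p/(Am)$ and $(1+A)/A^2$.

If $z\le0$, then $m\ge1$, and comparing second derivatives gives
$H(z)\le2pz\ell(z)\le\gamma z\ell(z)$. As $z\ell(X)\le0$, this
proves~\eqref{eq:goal}.

If $0<z<1$, then $m\ge(1+A)/2$, so $m(1+A)\ge2A$. The same comparison gives
$H(z)\le pz\ell(z)\le\frac\gamma2z\ell(z)$. Since $\gamma\le1$, it remains to
bound $\frac12z(\ell(X)-\ell(z))$ by the series in~\eqref{eq:goal}. Maximizing
each term over $z$,
\[
\frac z2\big(\ell(X)-\ell(z)\big)=\sum_{j\ge1}\frac{z(X^j-z^j)}{2j}
\le\sum_{j\ge1}\frac{X^{j+1}}{2(j+1)^{1+1/j}}.
\]
The required termwise inequality is $(1+\frac1{2j})^j\le j+1$, which holds because
the left side is less than $\sqrt e$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
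Let $(a,b,c)$ now be the signs of a single voter. Merging tied alternatives shows
that a pair is tied with probability $p=w_{k-1}/w_k$, and a triple with
probability $p'=w_{k-2}/w_k$. The sum $a+b+c$ is $\pm1$ if the triple has no tie,
and $0$ otherwise. So $3(1-p)+6\E[ab]=1-3p+2p'$, and $a,b$ have correlation
$-\rho$, where
\[
\rho=\frac{1-p'}{3(1-p)}.
\]
The formula to be proved is $\kappa=2/(1-\rho)$.

\medskip\noindent\emph{Lower bound.}
Consider the events that the standardized sums of the votes on $(x,y)$ and on
$(y,z)$ exceed $t$. Let $Z,Z'$ be standard jointly Gaussian variables with
correlation $-\rho$, and let $\eps=\frac12\P(Z>t)=e^{-(1+o(1))t^2/2}$. By the
central limit theorem,
$\psi(\eps)\le\P(Z+Z'>2t)\le e^{-t^2/(1-\rho)}$. Letting $t\to\infty$ gives
$\kappa\ge2/(1-\rho)$.

\medskip\noindent\emph{Upper bound.}
The kernel $P(s,t)=\P(-b=t\mid a=s)$ is reversible for the law $\pi$ of $a$, and
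commutes with negation. Its nontrivial eigenfunctions are therefore $s\mapsto s$
and ${\bf1}_{s=0}-p$, with eigenvalues $\rho$ and $\rho'=(p'-p^2)/(p(1-p))$. We
claim that
\begin{equation}\label{eq:eigen}
\rho^{1/p}\le\rho'\le\rho^2.
\end{equation}
For $k=3$ this holds, as $p=3/13$, $\rho=2/5$ and $\rho'=2/15$. For $k\ge4$ we use
the classical formula
$w_k=\frac{k!}2\sum_{j\in\mathbb Z}(\log2+2\pi\mathrm ij)^{-k-1}$, valid for
$k\ge1$, which comes from the poles of the exponential generating function
$1/(2-e^z)$ (see~\cite{Good}). The terms with $j\ne0$ have total relative size at
most $4\cdot9^{-k-1}$. So $r_k=w_{k-1}/w_k$ equals $(\log2)/k$ with relative error
at most $5\cdot9^{-k}$, for $k\ge2$. For $k\ge4$ this yields
\[
p=r_k\le\frac{0.7}k,\qquad
\frac{0.66}{k(k-1)}\le r_{k-1}-r_k\le\frac{0.72}{k(k-1)}.
\]
Now $\rho'=(r_{k-1}-r_k)/(1-r_k)$ and $1/3<\rho<1/2$. Hence $\rho'<1/9<\rho^2$ and
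$\rho^{1/p}\le2^{-k/0.7}\le0.66/k^2\le\rho'$, proving~\eqref{eq:eigen}.

By~\eqref{eq:eigen}, $\gamma=p\log\rho'/\log\rho$ lies in $[2p,1]$. The generator
of the chain in Lemma~\ref{lem:mlsi} has the same two eigenfunctions as $P$, with
eigenvalues $-1$ and $-\gamma/p$. So its semigroup $P_t$ equals $P$ at time
$t=\log(1/\rho)$. By~\cite[Theorem 1.10]{MOS}, if a reversible chain satisfies
$\Ent u\le\frac12\mathcal E(u)$ for all $u>0$, then $\|P_tv\|_{r'}\ge\|v\|_r$
whenever $v>0$, $r'<r<1$ and $t\ge\frac12\log\frac{1-r'}{1-r}$. Take the conjugate
exponents $r=1-\rho$ and $r'=1-1/\rho$. The reverse H\"older inequality gives
\[
\E[u(a)v(-b)]=\E_\pi[u\,Pv]\ge\|u\|_r\|Pv\|_{r'}\ge\|u\|_r\|v\|_r
\]
for positive $u,v$, and by continuity for nonnegative ones. Replacing $u,v$ by
$u^{1/r},v^{1/r}$ gives~\eqref{eq:rhc} with $\lambda=1/(1-\rho)$. By
Lemma~\ref{lem:letter}, $\kappa\le2/(1-\rho)$.
\end{proof}

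\end{document}
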